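# Distribution-Free Reflection Selection from Replicated Aggregates

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated group totals can reveal the orientation of a response law even when each group has an unknown offset. The existing guarantee assumes that a triple-phase score has positive mean, and some asymmetric laws make every such mean zero. We introduce Shifted-Rank Selection (SRS), which needs no condition on moments, smoothness, or the characteristic function. Suppose the aggregate law is at Kolmogorov distance at least $\gamma$ from every translate of its reflection. We show that order $1/\gamma$ replicates per offset are necessary and sufficient in the worst case. With $R$ replicates and $1/\gamma\ll R\ll1/\gamma^2$, the least possible reflection information is $\exp\{-(1+o(1))\pi^2/(4R\gamma^2)\}$, and SRS attains this value. The same statistics recover the whole aggregate law up to translation from $N$ replicate vectors, with sharp minimax radius $\pi/(2\sqrt{R\log N})$ when $\log\log R\ll\log N\ll R$.

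## 1 Introduction

An instrument with a drifting baseline allows only a limited number of comparable readings. If each reading is a total over several units, the analyst holds many short samples from one aggregate law, each displaced by an unknown amount. Two resources then determine what can be learned: the number $N$ of samples and their length $R$.

Anonymous (2027) studies this problem with Pair–Triple Spectral Recovery (PTSR). Pair differences produce two reflected candidates, and a sine score of the contrast $Z^{(1)}+Z^{(2)}-2Z^{(3)}$ chooses between them. The main guarantee, Proposition 2 of that paper, bounds the selection error by $\exp\{-Na^2/(2\|w\|_1^2)\}$, provided the score with weights $w$ has mean $a>0$. Its Theorems 5 and 6 relate such scores to the information in the contrast. These results leave open how much information an asymmetric law must supply. The answer can be none, even for exact candidates and the best frequencies.

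We answer this question for general $R$. Our procedure, *Shifted-Rank Selection* (SRS), marks each replicate with a fair coin, moves the marked replicates by a fixed amount, and records the marks in rank order. The offset has no effect on this sequence. Weighted sums of the marks estimate a family of curves whose uniform distance is exactly the Kolmogorov distance modulo translation.

**Contributions.** We prove a finite-sample selection guarantee for arbitrary aggregate laws and inexact candidates, with no phase-alignment assumption (Theorem 3). We give matching lower bounds for all procedures, including the exact exponential constant (Theorem 4 and Table 1). We then dispense with candidates and determine the minimax error for recovering the aggregate law (Theorem 5).

Table 1: **Worst-case cost of reflection selection.** Totals contain a fixed number $k$ of i.i.d. units, the asymmetry $\gamma$ is small, and the target error is $\delta\le1/8$. The number $\eta\in(0,1)$ is fixed.

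| Replicates per offset | Replicate vectors necessary and sufficient |
|---|---|
| $R\gamma\le(1-\eta)/(k+1)$ | no finite number suffices |
| $1/\gamma\ll R\ll1/\gamma^2$ | $\log(1/\delta)\exp\{(1+o(1))\pi^2/(4R\gamma^2)\}$ |
| $R\ge1/\gamma^2$ | of order $1+\log(1/\delta)/(R\gamma^2)$ |

## 2 Replicated aggregates with unrestricted laws

### 2.1 Observations and target

We use the model of Anonymous (2027) at one anchor:

$$Z_n^{(r)}=M_n+S_n^{(r)},\qquad S_n^{(r)}=\sum_{i=1}^k a_iU_{ni}^{(r)}+\varepsilon_n^{(r)},\qquad n\le N,\quad r\le R.$$

The unshifted totals $S_n^{(r)}$ are independent with law $P$, and the offsets $M_n$ are arbitrary. The noise is symmetric, so reflecting the unit laws replaces $P$ by the law $\mathcal RP$ of $-S$. Choosing between $P$ and $\mathcal RP$ therefore chooses the unit orientation.

Offsets hide location. Writing $F_P$ for the distribution function, we use the pseudometric and asymmetry

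$$d(P,P')=\inf_{c\in\mathbb R}\sup_x|F_P(x)-F_{P'}(x+c)|,\qquad \Delta(P)=d(P,\mathcal RP).$$

The asymmetry vanishes exactly when $P$ is symmetric about some point. It has to be measured on the aggregate, because an asymmetric unit law and its reflection can have the same aggregate (Appendix B.3).

### 2.2 Shift structure of the aggregate law

For a shift $\tau\in\mathbb R$ and a level $v\in(0,1)$, define the *shift profile*

$$L_P(\tau,v)=\sup_x\min\{F_P(x)-v,\ v-F_P((x+\tau)-)\}.\tag{1}$$

For fixed $\tau$, this is a rotated form of the ordinal dominance graph (Bamber, 1975) of $P$ against its own translate.

**Proposition 1** (Shift profiles preserve distance). *For all laws $P,P'$ on $\mathbb R$,*

$$d(P,P')=\sup_{\tau,v}\{L_P(\tau,v)-L_{P'}(\tau,v)\}=\|L_P-L_{P'}\|_\infty.$$

*Proof.* Expression (1) is translation invariant and 1-Lipschitz in $F_P$ for the uniform norm. Hence $\|L_P-L_{P'}\|_\infty\le d(P,P')$.

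For the converse, write $F=F_P$ and $G=F_{P'}$, and let $0\le\delta<d(P,P')$. The sets

$$\{c:F(x)-G(x+c)>\delta\text{ for some }x\},\qquad\{c:G(y+c)-F(y)>\delta\text{ for some }y\}$$

cover $\mathbb R$. They are nonempty because $\delta<1$, and open by monotonicity and right continuity. They therefore intersect. After translating $P'$, there are $x,y$ with $F(x)-G(x)>\delta$ and $G(y)-F(y)>\delta$. Moving $y$ slightly to the right makes it a continuity point of $F$ and $G$.

Take $\tau=y-x$ and $v=(F(x)+F(y))/2\in(0,1)$. Then $L_P(\tau,v)\ge F(x)-v=v-F(y)$. Splitting the supremum in (1) at $x$ gives

$$L_{P'}(\tau,v)\le\max\{G(x)-v,\ v-G(y)\}<F(x)-v-\delta.\qquad\square$$

## 3 Shifted-Rank Selection

SRS estimates the shift profile by a linear rank statistic and evaluates it where the candidates differ.

### 3.1 Constructing rank evidence

Attach an independent fair sign $\xi_{nr}$ to each replicate. Within vector $n$, sort the values $Z_n^{(r)}-\tau\mathbf 1\{\xi_{nr}=-1\}$ increasingly, placing positive signs first in ties. Let $\xi_{n[i]}(\tau)$ be the sign in position $i$. It does not depend on $M_n$.

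Fix $\eta\in(0,1]$ and an integer $2\le D\le R-1$. Put $\kappa=(1+\eta/2)^{-1}$ and $\theta(u)=\arccos(\kappa(1-2u))$. The function

$$p_v(u)=\frac{\theta(v)}\pi+\frac1D\sum_{j=1}^{D-1}\cot\Big(\frac{\pi j}{2D}\Big)\sin(j\theta(v))\cos(j\theta(u))$$

is a polynomial in $u$ of degree below $D$ that approximates $\mathbf 1\{u\le v\}$. Expand it in the Bernstein basis $b_{m,i}(u)=\binom miu^i(1-u)^{m-i}$, and use its coefficients as rank weights:

$$p_v=\sum_{i=0}^{R-1}w_i(v)\,b_{R-1,i},\qquad \widehat L(\tau,v)=\frac1{NR}\sum_{n=1}^N\sum_{i=1}^Rw_{i-1}(v)\,\xi_{n[i]}(\tau).\tag{2}$$

A larger $D$ reduces bias but makes the weights oscillate. The cost is measured by

$$\Lambda_{D,R}=\Big(1+\frac{D^2}R\Big)\exp\Big\{\frac{D^2}{R-1}+\frac{D^4}{2(R-1)^3}\Big\}.$$

Below, $c_\eta$ and $C_\eta$ denote positive constants that depend only on $\eta$.

**Proposition 2** (Bias and concentration). *Suppose the unshifted totals are independent and those in vector $n$ have law $P_n$. For all $\tau,v$ and $t>0$,*

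$$\Big|\mathbb E\widehat L(\tau,v)-\frac1N\sum_nL_{P_n}(\tau,v)\Big|\le\frac{(1+\eta/2)\pi}{4D},$$

$$\Pr\big\{\pm\big(\widehat L(\tau,v)-\mathbb E\widehat L(\tau,v)\big)\ge t\big\}\le\exp\Big(-\frac{c_\eta NRt^2}{\Lambda_{D,R}}\Big).$$

Appendix A gives the proof.

### 3.2 Selecting the orientation

Let $\widehat P_+$ and $\widehat P_-=\mathcal R\widehat P_+$ be candidate aggregate laws, fixed before the data are seen. An independent pair fit, as in PTSR, can supply them.

**Algorithm 1** Shifted-Rank Selection

**Input:** the candidates, a tolerance $\epsilon\ge0$, a gap $0<\gamma\le\Delta(\widehat P_+)-2\epsilon$, and $\eta\in(0,1]$.

1. Using Proposition 1, choose $(\tau,v)$ with $L_{\widehat P_+}(\tau,v)-L_{\widehat P_-}(\tau,v)\ge2\epsilon+(1-\eta/8)\gamma$.
2. Set $D=\lceil(1+\eta)\pi/(2\gamma)\rceil$ and compute $\widehat L(\tau,v)$ from (2).
3. Return $\widehat s=+$ if $\widehat L(\tau,v)$ is at least the average of the two candidate values. Otherwise return $\widehat s=-$.

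## 4 Reflection information and sharp guarantees

We first bound the error of SRS and then compare it with the information available to any procedure.

**Theorem 3** (Distribution-free reflection selection). *In Algorithm 1, suppose $R\ge D+1$. Suppose that, for some $s\in\{+,-\}$, the law $P_n$ of the totals in each vector satisfies $d(P_n,\widehat P_s)\le\epsilon$. Then, for all offsets,*

$$\Pr(\widehat s\ne s)\le\exp\Big(-\frac{c_\eta NR\gamma^2}{\Lambda_{D,R}}\Big).\tag{3}$$

*Proof.* The value $L_{\widehat P_s}(\tau,v)$ lies on the correct side of the threshold by at least $\epsilon+(1-\eta/8)\gamma/2$. By Proposition 1, each $L_{P_n}(\tau,v)$ is within $\epsilon$ of this value. The bias in Proposition 2 is at most

$$\frac{1+\eta/2}{1+\eta}\cdot\frac\gamma2\le\Big(1-\frac\eta4\Big)\frac\gamma2.$$

An error thus requires a one-sided deviation of at least $\eta\gamma/16$. Apply the concentration bound. $\square$

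With exact candidates, asymmetry is the only condition on the law. The tolerance cannot exceed $\Delta(\widehat P_+)/2$ for any procedure, since an equal mixture of suitably translated candidates would then fit both hypotheses. The laws $P_n$ may differ, so (3) also covers vectors pooled from nearby covariates.

For the converse, let $P^{[R]}$ be the law of the differences $(S^{(r)}-S^{(1)})_{r=2}^R$. Extending the intrinsic information of Anonymous (2027) from one contrast to all of them, define

$$\mathcal I_R(P)=-\log\int\sqrt{dP^{[R]}\,d(\mathcal RP)^{[R]}}.$$

Every rule for choosing between $P$ and $\mathcal RP$, including randomized rules and rules that use the raw totals, satisfies

$$\max_s\sup_M\Pr\nolimits_s(\widehat s\ne s)\ge\tfrac14e^{-2N\mathcal I_R(P)};\tag{4}$$

see Appendix B.1. Let $\mathcal P_k$ be the set of laws of sums of $k$ i.i.d. variables, so that $\mathcal P_1$ contains all laws. Set

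$$\mathcal I_*(R,\gamma)=\inf\{\mathcal I_R(P):P\in\mathcal P_k,\ \Delta(P)\ge\gamma\}.$$

**Theorem 4** (Least reflection information). *Fix $k\ge1$.*

*(a) There are $c,C>0$, depending only on $k$, such that for $\gamma\le c$ and $R\ge2/\gamma$,*

$$cR\gamma^2e^{-C/(R\gamma^2)}\le\mathcal I_*(R,\gamma)\le CR\gamma^2e^{-c/(R\gamma^2)}.$$

*The upper bound holds for every $R\ge2$.*

*(b) If $R\gamma\to\infty$ and $R\gamma^2\to0$, then*

$$\log\frac1{\mathcal I_*(R,\gamma)}=(1+o(1))\frac{\pi^2}{4R\gamma^2}.$$

*(c) Fix $\eta\in(0,1)$. For sufficiently small $\gamma$, the information $\mathcal I_*(R,\gamma)$ is zero if $R\gamma\le(1-\eta)/(k+1)$, and positive if $R\gamma\ge(1+\eta)\pi/2$.*

Appendix B gives the proof. All the lower bounds on $\mathcal I_*$ come from (3), so SRS attains them. Together with (4), this yields Table 1.

The construction for part (c), taken at $R=3$, gives an asymmetric law whose triples carry no orientation evidence. For this law, the PTSR score has mean $a=0$ for every frequency bank and direction, however many triples are collected. Once $R\ge2/\Delta(P)^2+4$, the SRS error on the same law is at most $\exp\{-cNR\Delta(P)^2\}$.

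Because Proposition 1 holds for every pair of laws, the rank evidence also recovers shape. No candidate model or identification assumption on pair spectra is required.

**Theorem 5** (Recovery without candidates). *Fix $k\ge1$. Infima below range over all estimators, and suprema over $P\in\mathcal P_k$ and all offsets.*

*(a) For $R\ge2$ and $N\ge\max\{2,\log^2R\}$, with constants depending only on $k$,*

$$\inf\sup\mathbb E\,d(\widehat P,P)\asymp\frac1R+\frac1{\sqrt{R\log N}}.$$

*(b) Let $N,R\to\infty$ with $\log\log R=o(\log N)$ and $\log N=o(R)$. Put $r_*=\pi/(2\sqrt{R\log N})$. For every $\eta\in(0,1)$,*

$$\inf\sup\Pr\{d(\widehat P,P)>(1+\eta)r_*\}\to0,\qquad\liminf\ \inf\sup\Pr\{d(\widehat P,P)>(1-\eta)r_*\}>0.$$

Appendix C gives the estimator and the proof.

## 5 Related work

**Replicated aggregates and deconvolution.** The model, the selection problem, and its information interpretation come from Anonymous (2027). Estimators built on the identity of Kotlarski (1967) or on bispectrum inversion have guarantees under Fourier conditions together with moment or support assumptions (Comte & Kappus, 2015; Al-Ghattas et al., 2025; Little et al., 2026). Our bounds are uniform over all laws.

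**Reconstruction up to translation.** Kagan & Klebanov (1976) and Klebanov (1979) study the stability of recovering a law from its differences at a fixed sample size. Jaming & Kolountzakis (2003) show that correlations of all orders determine a nonnegative integrable function up to translation, while no fixed order does. That is the closest qualitative precedent for Theorem 4(c). Our results show that the largest ambiguity at order $R$ has size of order $1/R$, and they give the sampling cost of resolving larger differences.

**Ranks and polynomial approximation.** The mean formula in Appendix A.1 is the classical formula for concomitants of order statistics. Arellano et al. (2026) use it to study and correct fixed-effects bias in quantile regression with smooth errors. Controlling a rank statistic through monotone or bounded-variation scores goes back to Hájek (1968). Vinayak et al. (2019) obtain a rate of the same form as Theorem 5(a) for a different problem, binomial mixtures under Wasserstein loss. We borrow their idea of trading approximation error against the size of Bernstein coefficients. Our sharp constants also use Favard's approximation theorem (DeVore & Lorentz, 1993) and the spectrum of the Bernstein–Durrmeyer operator (Derriennic, 1981).

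## 6 Conclusion

Shifted ranks turn asymmetry of the aggregate law into an exponential selection guarantee without regularity assumptions. The required number of replicates is optimal in order, and the exponential sampling cost is optimal in its leading constant. These are worst-case statements: within a regular family, a triple score may succeed with far fewer replicates. The constant in the identification threshold remains open. For $k=1$, Theorem 4(c) places it between $1/2$ and $\pi/2$.

## A Proofs for the rank evidence

This appendix proves Proposition 2.

### A.1 Mean and sensitivity of the sorted signs

Fix $\tau$ and one vector with law $P$, distribution function $F$, and quantile function $q$.

**Mean.** Represent each total as $q(V)$ with $V$ uniform on $(0,1)$. Order the pairs $(\xi,V)$ by their shifted values, then by sign with $+$ first, and then by $V$. This produces the sign sequence of Section 3.1, and ties now have probability zero.

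Let $W$ be the conditional probability that an independent copy precedes $(\xi,V)$. Exchangeability of $j+1$ copies gives $\mathbb EW^j=1/(j+1)$ for every $j$, so $W$ is uniform on $[0,1]$. On $\{\xi=+1\}$,

$$2W=V+F((q(V)+\tau)-).$$

Since $q(V)$ is the least $x$ with $F(x)\ge V$, on this event $W\le v$ holds exactly when $V\le\min\{F(x),2v-F((x+\tau)-)\}$ for some $x$. The supremum of this minimum lies in $[0,1]$ and equals $v+L_P(\tau,v)$. Consequently

$$\mathbb E[\xi\mathbf 1\{W\le v\}]=2\Pr(\xi=+1,\,W\le v)-v=L_P(\tau,v).$$

Given one pair, the number of other pairs preceding it is $\operatorname{Binomial}(R-1,W)$. Therefore

$$\mathbb E\Big[\frac1R\sum_iw_{i-1}\xi_{[i]}\Big]=\mathbb E[\xi p_v(W)],\qquad\big|\mathbb E[\xi p_v(W)]-L_P(\tau,v)\big|\le\int_0^1|p_v-\mathbf 1_{[0,v]}|.\tag{5}$$

**Sensitivity.** Put $w_R=0$ and

$$K_i(\tau)=\frac1{NR}\sum_n\sum_{j\le i}\xi_{n[j]}(\tau),\qquad\Omega_v=\sum_{i=1}^R|w_{i-1}-w_i|.$$

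Summation by parts gives

$$\widehat L(\tau,v)=\sum_{i=1}^R(w_{i-1}-w_i)K_i(\tau).\tag{6}$$

Single out one observation of a vector. The lowest $i$ observations always include the lowest $i-1$ of the others. Replacing that observation and its sign thus changes $K_i$ by at most $2/(NR)$, and $\widehat L$ by at most $2\Omega_v/(NR)$.

A function of independent variables with coordinate sensitivities $c_l$ has each tail at distance $t$ from its mean bounded by $\exp(-2t^2/\sum_lc_l^2)$ (McDiarmid, 1989). Each tail of $\widehat L$ is therefore at most $\exp\{-NRt^2/(2\Omega_v^2)\}$. It remains to bound the integral in (5) and to show that

$$\Omega_v^2\le C_\eta\Lambda_{D,R}.\tag{7}$$

### A.2 Approximation error

Let $\varphi(x)=(\pi x/2)\cot(\pi x/2)$ on $[-1,1]$, with $\varphi(0)=1$, and extend it by zero. Define

$$J(t)=\frac1{2\pi}\sum_j\varphi(j/D)e^{ijt}.$$

Let $\beta$ be the $2\pi$-periodic function equal to $(\pi-t)/(2\pi)$ on $(0,2\pi)$. The Favard–Akhiezer–Krein theorem (DeVore & Lorentz, 1993, Chapter 7) gives

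$$\int_{-\pi}^\pi|\beta-\beta*J|=\frac\pi{2D},\qquad\text{where }(\beta*J)(t)=\frac1{2D}\sum_{j=1}^{D-1}\cot\Big(\frac{\pi j}{2D}\Big)\sin jt.$$

Put $\theta_0=\theta(v)$, and let $I$ be the periodic indicator of $[-\theta_0,\theta_0]$. Comparing Fourier coefficients shows that $p_v(u)=(I*J)(\theta(u))$. Also $I(t)=\theta_0/\pi+\beta(t+\theta_0)-\beta(t-\theta_0)$ almost everywhere. Since $I-I*J$ is even, $\int_0^\pi|I-I*J|\le\pi/(2D)$.

On $[0,1]$ we have $2\kappa\le\theta'(u)\le2\kappa/\sqrt{1-\kappa^2}$. A change of variables bounds the integral in (5) by $\pi/(4\kappa D)$. Averaging over vectors proves the bias bound.

### A.3 Variation of the weights

Give $\mathbb R^{m+1}$ the norm $|z|_m^2=(m+1)^{-1}\sum_iz_i^2$, and let $\|\cdot\|$ be the $L^2[0,1]$ norm.

**Lemma 6** (Bernstein coefficients). *If $g=\sum_{i=0}^mz_ib_{m,i}$ has degree at most $j\le m$, then*

$$|z|_m^2\le\lambda_j^{-1}\|g\|^2,\qquad\lambda_j=\prod_{l=1}^j\frac{m+1-l}{m+1+l}.$$

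*Proof.* We recall the computation of Derriennic (1981). The injective map $\mathcal Bz=\sum_iz_ib_{m,i}$ has adjoint $(\mathcal B^*g)_i=(m+1)\int gb_{m,i}$. The beta integral gives

$$(\mathcal B^*u^l)_i=\frac{(i+1)\cdots(i+l)}{(m+2)\cdots(m+l+1)}.$$

By the binomial factorial moments, $\mathcal B\mathcal B^*u^l$ equals $\lambda_lu^l$ plus terms of lower degree. The self-adjoint operator $\mathcal B\mathcal B^*$ thus preserves polynomials of degree at most $j$, and its least eigenvalue there is $\lambda_j$. On this space $z=\mathcal B^*(\mathcal B\mathcal B^*)^{-1}g$, so $|z|_m^2=\langle g,(\mathcal B\mathcal B^*)^{-1}g\rangle$. $\square$

*Proof of (7).* Take $m=R-2$ and $g=p_v'$. The Bernstein coefficients of $g$ are $z_i=(m+1)(w_{i+1}-w_i)$ for $0\le i\le m$. Write $\lambda=\lambda_{D-1}$ and $x=D/(R-1)\le1$. Then

$$\log\lambda^{-1}\le(R-1)\int_0^x\log\frac{1+t}{1-t}\,dt=(R-1)\sum_{j\ge1}\frac{x^{2j}}{j(2j-1)}\le(R-1)\Big(x^2+\frac{x^4}2\Big).\tag{8}$$

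**Localization of the derivative.** The function $\varphi$ is bounded and Lipschitz on $\mathbb R$. Parseval's identity, applied to $J$ and to $(1-e^{it})J$, gives

$$\int_{-\pi}^\pi J^2\le CD,\qquad\int_{-\pi}^\pi\sin^2(t/2)J(t)^2\,dt\le C/D.$$

With $\theta=\theta(u)$,

$$g(u)=\{J(\theta+\theta_0)-J(\theta-\theta_0)\}\theta'(u),\qquad|u-v|=\frac1\kappa\Big|\sin\frac{\theta+\theta_0}2\,\sin\frac{\theta-\theta_0}2\Big|.$$

Hence $\|g\|^2\le C_\eta D$ and $\|(u-v)g\|^2\le C_\eta/D$. The Legendre operator $g\mapsto-(u(1-u)g')'$ has eigenvalues $j(j+1)$, so

$$\|u(1-u)g'\|^2\le\int_0^1u(1-u)(g')^2\le D^2\|g\|^2.$$

**Localization of the coefficients.** The identity $u(1-u)b_{m,i}'=(i-mu)b_{m,i}$ shows that $\tilde z_i=(i/m-v)z_i$ are the Bernstein coefficients of

$$(u-v)g+u(1-u)g'/m.$$

This polynomial has degree at most $D-1\le m$. With $\ell=1/D+D/m$, Lemma 6 yields

$$|z|_m^2\le C_\eta D/\lambda,\qquad|\tilde z|_m^2\le C_\eta D\ell^2/\lambda.$$

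**Summation.** We use the weighted Cauchy–Schwarz argument behind Carlson's inequality. Since $\ell\ge1/m$, the average over $i$ of $\{1+(i/m-v)^2/\ell^2\}^{-1}$ is at most $(1+\pi)\ell$. Thus

$$\Big(\sum_{i=0}^m|w_{i+1}-w_i|\Big)^2\le(1+\pi)\ell\big(|z|_m^2+\ell^{-2}|\tilde z|_m^2\big)\le\frac{C_\eta}\lambda\Big(1+\frac{D^2}m\Big).$$

The mean of $w_0,\dots,w_{R-1}$ is $\int_0^1p_v$, which has absolute value at most $2$ by Appendix A.2. So $|w_{R-1}|\le2+\sum_{i=0}^m|w_{i+1}-w_i|$. Now (8) and $m\ge R/3$ give (7). $\square$

## B Proofs for the least reflection information

### B.1 Reduction to differences

We use the usual flat-prior argument for location problems. Draw the offsets independently and uniformly from $[-H,H]$. A replicate vector is equivalent to its first coordinate together with its differences. The law of this pair is within total variation $\mathbb E\min\{1,|S|/(2H)\}$ of $\operatorname{Unif}[-H,H]\otimes P^{[R]}$, and this error tends to zero as $H\to\infty$.

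The uniform factor does not depend on $P$, and a supremum over offsets dominates their average. For any finite family of laws, lower bounds on error probabilities in the difference experiment therefore hold in the original experiment.

Two laws with Hellinger affinity $\rho$ have total variation at most $\sqrt{1-\rho^2}$, so their Bayes error is at least $\rho^2/4$. Taking $\rho=e^{-N\mathcal I_R(P)}$ proves (4).

### B.2 A least favourable family

The construction places a lattice under a symmetric envelope. Asymmetry comes only from the position of the lattice, which the offsets conceal. Separated spectral bands are a familiar source of phase ambiguity (see Jaming & Kolountzakis, 2003). Here the envelope is chosen to give the sharp constant.

Write $\mathcal Fg(t)=\int g(x)e^{itx}dx$. For fixed $\omega>0$, let $f_1$ be the even density with

$$\mathcal Ff_1(t)=(1-|t|/\omega)_+(1+t^2)^{-1/k}.$$

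It is the Fejér density $(1-\cos\omega x)/(\pi\omega x^2)$ convolved with the law of a difference of two independent $\operatorname{Gamma}(1/k)$ variables. Put $f=f_1^{*k}$, with distribution function $F$. Then $f\le f(0)$, and

$$\pi f(0)=\int_0^\omega\frac{(1-t/\omega)^k}{1+t^2}\,dt\ge\frac\omega{(k+1)(1+\omega^2)},\qquad\lim_{\omega\to\infty}f(0)=\frac12.\tag{9}$$

For $h>0$ and $\vartheta\in\mathbb R$, define

$$T=\frac{2\pi}h,\qquad P_\vartheta=\sum_{j\in\mathbb Z}hf(h(j+\vartheta))\,\delta_{h(j+\vartheta)},\qquad\overline P=\int_0^1P_\vartheta^{[R]}\,d\vartheta.$$

**Proposition 7** (Hidden lattice position). *The following hold for sufficiently small $h$ and all $R\ge2$, with $C$ depending only on $k$ and $\omega$.*

*(i) $P_\vartheta\in\mathcal P_k$ and $\mathcal RP_\vartheta=P_{-\vartheta}$.*

*(ii) $|F_{P_\vartheta}(x)-F(x)|\le Ch^2$ for $x\in h(\mathbb Z+\vartheta+\frac12)$. Moreover, $\Delta(P_{1/4})\ge hf(0)/2-Ch^2$.*

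*(iii) If $T\ge\omega R$, then $P_\vartheta^{[R]}=\overline P$. In all cases, for $1/T\le y\le1/2$,*

$$\chi^2(P_\vartheta^{[R]}\,\|\,\overline P)\le11\exp\{-2Ty+R(y^2+Cy^4)\}.\tag{10}$$

*(iv) $\mathcal I_R(P_{1/4})\le Rh^2/32$.*

*Proof.* **Envelope bounds.** The density $f$ has $e^{-|x|}/2$ as a convolution factor, so $|f'|\le f$. Its transform is continuous, compactly supported, and piecewise smooth. Thus $f$ is entire, and two integrations by parts give $|f(x+iy)|\le C/(1+x^2)$ for $|y|\le1$. The same bound holds for $f_1$.

Also, $f$ is the Fejér density convolved with a continuous positive density. The latter is bounded below on $[0,2\pi/\omega]$, which gives $f(x)\ge c/(1+x^2)$.

It follows that $|f(x+z)|\le Cf(x)$ for real $x$ and complex $|z|\le1$. Cauchy's estimates give $|f''|\le Cf$. Applied to the even function $z\mapsto f(x+z)f(x-z)/f(x)^2$ at $z=iy$, they also give, for $|y|\le1/2$,

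$$\frac{|f(x+iy)|^2}{f(x)}\le f+y^2\Big(\frac{(f')^2}f-f''\Big)+Cy^4f\le(1+y^2+Cy^4)f(x)-y^2f''(x).\tag{11}$$

**Aggregate structure.** For continuous $g=O(x^{-2})$ with compactly supported transform, Poisson summation states that

$$h\sum_jg(h(j+\vartheta))=\sum_le^{2\pi il\vartheta}\mathcal Fg(-lT).\tag{12}$$

Take $T>2\omega$. The left side is then $1$ for $g=f$ or $f_1$, and $0$ for $g=f''$. The characteristic function of $P_\vartheta$ is $\sum_le^{2\pi il\vartheta}\mathcal Ff(t-lT)$, whose terms have disjoint supports. If $Q_\vartheta$ is built in the same way from $f_1$, it follows that $P_\vartheta=Q_{\vartheta/k}^{*k}$. Evenness of $f$ completes (i).

**Asymmetry.** The midpoint rule has total error at most $h^2\int|f''|$, which proves the first claim in (ii).

Now compare $F_{P_{1/4}}(x)$ with $F_{P_{-1/4}}(x+c)$. If $c\notin h(\mathbb Z+\frac12)$, their difference jumps by $hf(h/4)$ at $x=h/4$. Its uniform norm is then at least $hf(0)e^{-h}/2$.

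If $c\in h(\mathbb Z+\frac12)$, take $x=-h/4$. The midpoint estimate applies to both functions. Since $|c|\ge h/2$, their absolute difference is at least

$$|F(x)-F(x+c)|-Ch^2\ge hf(0)e^{-h}/2-Ch^2.$$

This proves (ii).

**Law of the differences.** For $\mathbf j\in\mathbb Z^R$ with $j_1=0$, put $g_{\mathbf j}(x)=h^{R-1}\prod_rf(x+hj_r)$. The probability $p_\vartheta(\mathbf j)$ of the difference vector $h\mathbf j$ is the left side of (12) with $g=g_{\mathbf j}$. Its average over $\vartheta$ is $\bar p(\mathbf j)=\int g_{\mathbf j}$, the term with $l=0$. The continuous function $\mathcal Fg_{\mathbf j}$ vanishes for $|t|\ge\omega R$, which proves the first claim in (iii).

Shifting the contour gives $|\mathcal Fg_{\mathbf j}(t)|\le e^{-|t|y}\int|g_{\mathbf j}(x+iy)|\,dx$. Summing over $l\ne0$ in (12) and applying Cauchy–Schwarz,

$$\frac{(p_\vartheta(\mathbf j)-\bar p(\mathbf j))^2}{\bar p(\mathbf j)}\le\Big(\frac2{e^{Ty}-1}\Big)^2\int\frac{|g_{\mathbf j}(x+iy)|^2}{g_{\mathbf j}(x)}\,dx.$$

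Sum over $j_2,\dots,j_R$. By (11) and (12), each lattice sum, including its factor $h$, is at most $1+y^2+Cy^4$. The remaining integral has the same bound. For $Ty\ge1$ the prefactor is at most $11e^{-2Ty}$, which proves (10).

**Many replicates.** Translate $P_{-1/4}$ by $h/2$, which does not change its differences. It now has the same support as $P_{1/4}$, with mass ratios in $[e^{-h/2},e^{h/2}]$. Two masses with such a ratio have geometric mean at least their arithmetic mean divided by $\cosh(h/4)$. The affinity is therefore at least $1/\cosh(h/4)\ge e^{-h^2/32}$. Affinity multiplies over replicates and cannot decrease on passing to differences. This proves (iv). $\square$

### B.3 Proof of Theorem 4

**Lower bounds on information.** Let $\Delta(P)\ge\gamma$, and run Algorithm 1 with exact candidates and $\epsilon=0$. Comparing (3) with (4) as $N\to\infty$ gives

$$\mathcal I_R(P)\ge\frac{c_\eta R\gamma^2}{2\Lambda_{D,R}}\qquad\text{whenever }R\ge D+1.$$

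For (a), take $\eta=1/5$. Then $D+1\le2/\gamma$ for small $\gamma$, and $\log\Lambda_{D,R}\le C/(R\gamma^2)$.

For (b), we have $D/R\to0$ and

$$\log\frac{\Lambda_{D,R}}{R\gamma^2}=(1+o(1))\frac{(1+\eta)^2\pi^2}{4R\gamma^2},$$

where $\eta$ is arbitrary. For the positivity in (c), run the algorithm with $\eta/2$.

**Upper bounds on information.** Fix $\omega$ and take $h=2\gamma(1+\sqrt\gamma)/f(0)$. For small $\gamma$, Proposition 7 gives $\Delta(P_{1/4})>\gamma$, and $T=(1+o(1))\pi f(0)/\gamma$.

Let $X$ denote the right side of (10), and let $\rho=e^{-\mathcal I_R(P_{1/4})}$. Since $\sum(\sqrt{p_\vartheta}-\sqrt{\bar p})^2\le X$, the triangle inequality gives $1-\rho\le2X$. Hence

$$\mathcal I_R(P_{1/4})\le4X\qquad\text{if }X\le1/4.\tag{13}$$

For (a), take $\omega=1$. If $T\ge R$, the information is zero. Otherwise, set $y=c_0T/R$, where $c_0\le1/2$ and $Cc_0^2\le1$. Then $X\le11e^{-c_0T^2/R}$. When $c_0T^2/R\ge4$, inequality (13) applies and gives the claim, because $e^{-u}\le u^{-1}e^{-u/2}$ for $u>0$. When $c_0T^2/R<4$, the quantity $R\gamma^2$ is bounded below and Proposition 7(iv) gives the claim.

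For (b), take $y=T/R$. Then $y\to0$ and $Ty\to\infty$, so (13) yields

$$\log\frac1{\mathcal I_R(P_{1/4})}\ge(1-o(1))\frac{T^2}R=(1-o(1))\frac{\pi^2f(0)^2}{R\gamma^2}.$$

By (9), a large fixed $\omega$ makes $f(0)$ arbitrarily close to $1/2$.

For (c), choose $\omega$ with $(1+\omega^2)^{-1}>1-\eta$. By (9), $T\ge\omega R$ for small $\gamma$, so the information is zero. $\square$

The construction also explains why asymmetry is measured on the aggregate. For $k\ge2$, the unit laws $Q_{1/(2k)}$ and $Q_{-1/(2k)}$ are reflections with the same aggregate $P_{1/2}=P_{-1/2}$. They are not translates: their characteristic functions agree near zero, which forces any translation to be zero, while their supports differ.

## C Proofs for recovery without candidates

### C.1 Upper bounds in Theorem 5

**Estimator.** Let $\widehat P$ minimize $\|\widehat L-L_{P'}\|_\infty$ over laws $P'$ with $NR$ equally weighted atoms, repetitions allowed. The objective depends only on the signs and on the joint ordering of the differences between atoms and the differences within replicate vectors. It is constant on each of finitely many polyhedral cells, so a measurable minimizer exists.

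Every law is within Kolmogorov distance $1/(NR)$ of some such $P'$. Proposition 1 therefore gives

$$d(\widehat P,P)\le2\|\widehat L-L_P\|_\infty+\frac1{NR}.$$

**Uniform deviations.** Let $N\ge2$ and $2\le D\le R-1$, and put $t^2=8\log(NR)/(NR)$. Each $K_i(\tau)$ is nonincreasing in $\tau$ and lies in $[-1,1]$. Partition $\mathbb R$ into at most $2/t+2$ intervals on which $\mathbb EK_i$ varies by at most $t$.

On each interval, the supremum and infimum of $K_i$ are limits along deterministic sequences. They inherit the sensitivity $2/(NR)$, and their means differ by at most $t$. McDiarmid's inequality and a union bound give

$$\Pr\Big\{\sup_{i,\tau}|K_i-\mathbb EK_i|>2t\Big\}\le2R\Big(\frac2t+2\Big)e^{-NRt^2/2}\le\frac1{NR}.$$

Combine this with (6), (7), and the bias bound. With probability at least $1-1/(NR)$,

$$d(\widehat P,P)\le\frac{(1+\eta/2)\pi}{2D}+C_\eta\sqrt{\frac{\Lambda_{D,R}\log(NR)}{NR}}.\tag{14}$$

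**Choice of degree.** For (a), take $\eta=1$ and $D=\min\{R-1,\lfloor\frac13\sqrt{R\log N}\rfloor\}$. If $D<2$, the claimed rate is bounded below and $d\le1$ suffices. Otherwise $\Lambda_{D,R}\le(1+\log N)N^{1/4}$ and $\log(NR)\le2\sqrt N$. The last term of (14) is then at most $C/\sqrt{R\log N}$. The exceptional event adds at most $1/(NR)$ to the risk.

For (b), take $D=\lfloor(1-\eta/8)\sqrt{R\log N}\rfloor$. Then $D/R\to0$, eventually $\Lambda_{D,R}\le N^{1-\eta/8}$, and $\log(NR)=N^{o(1)}$. The last term of (14) is $o(r_*)$. The claim follows because $(1+\eta/2)/(1-\eta/8)<1+\eta$.

### C.2 Lower bounds in Theorem 5

**Rate.** Put $\gamma=c_1\max\{1/R,1/\sqrt{R\log N}\}$, with $c_1>0$ small in terms of $k$. Apply Theorem 4(c) if the first term is larger, and the upper bound in Theorem 4(a) otherwise. In both cases some $P\in\mathcal P_k$ has $\Delta(P)\ge\gamma$ and $N\mathcal I_R(P)\le1$.

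Given an estimator, select whichever of $P$ and $\mathcal RP$ is nearer to it. A wrong selection implies an estimation error of at least $\gamma/2$. By (4), the risk is at least $\gamma/(8e^2)$.

**Exact radius.** Choose $\omega$ with $4f(0)>2-\eta$, and choose $h$ so that $\mu:=hf(0)=(2-\eta)r_*$. Then $T^2/R=(1+c)\log N$ for a fixed $c>0$, and $T/R\to0$. Taking $y=T/R$ in (10) gives $N\chi^2(P_\vartheta^{[R]}\|\overline P)\to0$ uniformly in $\vartheta$. The $N$ difference vectors therefore have a law within $o(1)$ of $\overline P^{\otimes N}$ in total variation.

Let $n_0=\lceil5/\eta\rceil$ and $\Theta=\{j/n_0:0\le j\le2n_0\}$, and put $r'=(1-3\eta/4)r_*$. We claim that, for small $h$, no law $P'$ has $d(P',P_\vartheta)<r'$ for all $\vartheta\in\Theta$.

Suppose such a law exists. By Proposition 7(ii), the distribution function of $P_\vartheta$ jumps at $h\vartheta$ between the levels

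$$\tfrac12+\mu(\vartheta\pm\tfrac12)+O(h^2).$$

Since $\mu/2-r'\ge\eta\mu/8$, a single jump of $F_{P'}$ must cover the levels within $\eta\mu/9$ of $\frac12+\mu\vartheta$. These intervals overlap for consecutive $\vartheta\in\Theta$, so the same jump covers all of them. Hence $P'$ has an atom of mass at least $2\mu$.

However, the atoms of $P_\vartheta$ have mass at most $\mu$, so those of $P'$ have mass at most $\mu+2r'<2\mu$. This contradiction proves the claim.

For any estimator, the events $\{d(\widehat P,P_\vartheta)>(1-\eta)r_*\}$, $\vartheta\in\Theta$, thus cover the sample space. In the difference experiment, one of them has probability at least $1/|\Theta|$ under $\overline P^{\otimes N}$. It has probability at least $1/|\Theta|-o(1)$ under the corresponding $P_\vartheta$. Appendix B.1 transfers this bound to the original observations. $\square$
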